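# Optimal Causal Annotations at the Note Level: Milestone Outcomes and Fallible Annotators

Claude

*Autonomous unpublished manuscript*

**Problem definition:** Outcomes drawn from casenotes often record whether a client *ever* reached a milestone. Experts are paid by the note, a file may hold hundreds of notes, and experts make mistakes. How accurately can a treatment effect on such an outcome be estimated from a fixed number of note readings?

**Methodology/results:** We determine the best asymptotic variance over all adaptive reading designs and all estimators, up to a universal constant. The answer is an explicit index, computed by a greedy pass and one convex program. It holds for every file length, every joint law of the note labels, and every level of annotator accuracy above chance. For rare milestones we also find the leading constant of the annotation cost. A two-batch design attains the bound. It needs no gold labels, only a lower bound on annotator accuracy.

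**Managerial implications:** Annotating whole files can waste a factor as large as the file length. Stopping once a milestone has been found can also waste an unbounded factor. Annotator error is cheap by comparison: in the rare-milestone limit, annotators of accuracy $\gamma$ need $\gamma/(2\gamma-1)^2$ times as many readings as infallible ones, whatever the file length.

## 1. Introduction

Nwankwo, Goldkind and Zhou (2025) ask where scarce expert labels should go when the goal is an average treatment effect (ATE). In their model, one annotation reveals a client's true outcome. The optimal annotation probability is then proportional to the outcome's conditional standard deviation divided by the propensity score.

Their street-outreach case study poses a harder problem. Its outcome is the *maximum* progress recorded in a client's casenotes, and its several hundred clients have hundreds of thousands of notes. One annotation labels one note. The authors use a fine-tuned language model as a stand-in for ground truth, and they list annotator disagreement as a limitation.

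Long files and annotator error compound. With 300 notes and a 1% false-positive rate, one reading of every note reports a milestone for 95% of the clients who never reached it. Sampling notes uniformly and reweighting their labels does not repair this, because the outcome is not a sum. A design must decide, after every answer, which note to read or reread.

We solve this design problem for milestone outcomes, which are the thresholds of the maximum. There are three contributions.

First, Theorem 1 finds the smallest product of cost and variance with which one client's outcome can be measured without bias. It equals $\Phi/\iota$ up to a universal constant, where $\Phi$ depends only on the law of the note labels and $\iota$ only on annotator accuracy. The constant tends to one as the milestone becomes rare, uniformly in everything else.

Second, Theorems 2 and 3 show that this quantity governs ATE estimation. The lower bound allows biased estimators and arbitrary adaptivity across clients. The upper bound is attained by a two-batch design with valid confidence intervals.

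Third, we draw the consequences for annotation practice and for graded progress scales.

Section 2 reviews related work and Section 3 gives the model. Sections 4 and 5 present the method and its analysis. Proofs are in the appendix.

## 2. Related work

**Budgeted annotation.** Egami et al. (2023), Zrnic and Candès (2024) and Nwankwo et al. (2025) reveal one unit's label at a time. Chew and Williams (2026) study estimation in this framework with noisy human labels. Yue and Vance (2026) show that adaptivity does not help for linear totals under a known working model.

The closest application is that of Chae, Nwankwo, Qin and Zhou (2026). They optimize annotation probabilities along prefixes of a trajectory. To label a stage's maximum progress, they verify the note that a fine-tuned model scores highest. We optimize over all reading rules and account for milestones in notes the model overlooks.

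**Noisy queries.** The closest theory is that of Lee and Valiant (2021). They determine, up to constants, the adaptive sample complexity of estimating the fraction of positive coins when biases are unknown but bounded away from $1/2$. This is our noise model with one note per file, and their results are non-asymptotic. We treat arbitrary joint laws on any number of notes, and our leading constant sharpens their rate in the rare-event limit. Feige et al. (1994) showed that a noisy OR can be computed with linearly many queries in the worst case.

**Following up on positives.** Further sampling after a detection appears in multiplicity surveys (Birnbaum and Sirken 1965). In ecology, Specht et al. (2017) found that it can outperform stopping at the first detection (MacKenzie and Royle 2005). A recent preprint on selectively verified labels (arXiv:2612.45685) also follows one verified positive to later ones. We do not claim this idea as new. Our contribution is a lower bound at every law, together with a design that matches it under two-sided annotator error.

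**Borrowed tools.** The design uses the waiting-time estimator of Karp, Luby and Madras (1989), the coin-discarding rule of Chandrasekaran and Karp (2014), and randomized debiasing (Rhee and Glynn 2015, Blanchet and Glynn 2015). The lower bound adapts the greedy analysis of Feige, Lovász and Tetali (2004). Its duality step follows Elfving (1952); see Ben-David and Blais (2020) for a related principle in query complexity.

## 3. Problem setup

There are $n$ i.i.d. clients. For each we observe at no cost a Euclidean vector $W=(X,Z,\tilde Y)$. It contains covariates, a binary treatment, and machine-readable features such as language-model scores for each note.

A file has $T$ notes, with shorter files padded. An unobserved set $S\subseteq[T]$ of notes documents the milestone, and the outcome is $Y=\mathbf 1\{S\ne\emptyset\}$. Let $P_W$ be the law of $S$ given $W$. It is unrestricted.

**Assumption 1 (Ignorability and overlap).** The potential outcomes are independent of $Z$ given $X$. The propensities $e_z(X)=\Pr(Z=z\mid X)$ exceed a known positive constant.

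Put $\mu_z(X)=E[Y\mid Z=z,X]$ and $\alpha=(2Z-1)/e_Z(X)$. The ATE is $\tau=E[\mu_1-\mu_0]=E[\alpha Y]$. If every outcome were observed, the efficient influence function and variance would be (Hahn 1998)
$$\psi=\mu_1-\mu_0-\tau+\alpha(Y-\mu_Z),\qquad V_{\rm full}=E\psi^2 .$$

A *reading* asks an annotator whether $t\in S$.

**Assumption 2 (Fallible annotators).** Given the client, readings are independent. A reading of note $t$ is correct with probability $\gamma_t\ge(1+\Delta)/2$, where $\Delta\in(0,1]$ is known. The accuracies $\gamma_t$ are unknown and may depend on the client and on $S$.

For example, each reading may go to a random member of an annotator pool, with truth defined by the pool's majority. Our lower bounds use *benchmark annotators*, for whom $\gamma_t=(1+\Delta)/2$ is known. Define
$$g=\frac{2\Delta}{1+\Delta},\qquad \iota=g\Delta=\frac{2\Delta^2}{1+\Delta}.$$

A *procedure* reads one file adaptively, using a random seed. It stops after $N$ readings and outputs a real number. We require finite expected cost and finite variance. We write $E_S$ for expectation given $S$ and the accuracies. A *design* reads all $n$ files in any adaptive order, with a budget of $B>0$ expected readings per client.

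Throughout, $C$ denotes a universal constant whose value may change.

## 4. Method

**The cost of one outcome.** Fix a law $P$ of $S$, and let $\rho=P(\emptyset)$ and $q=1-\rho$. With benchmark annotators, define
$$\kappa(P)=\inf\{EN\cdot\operatorname{Var}\hat Y:\ E_S\hat Y=Y\text{ for every }S\text{ in the support of }P\}.$$
With infallible annotators, reading a whole file with some probability and reweighting the residual $Y-q$ gives the product $T\rho q$.

**The index.** Suppose $0<\rho<1$. Start with weights $w_0(S)=1$, and write $r_j=E[w_j(S)Y]$. While $r_j>\rho$, choose a note $u_{j+1}$ maximizing $E[w_j(S)\mathbf 1\{t\in S\}]$ over $t$, breaking ties by index. Then set
$$w_{j+1}(S)=w_j(S)\,2^{-\mathbf 1\{u_{j+1}\in S\}}.$$
Let $m$ be the first index with $r_m\le\rho$. Since $r_{j+1}\le(1-\frac1{2T})r_j$, we have $m\le1+2T\log(1/\rho)$. Define
$$A=\sum_{j<m}r_j,\qquad H=\min_\pi E\left[\frac{w_m(S)Y}{\pi(S)}\right],\qquad \boxed{\Phi(P)=\rho\,(A+H).}$$
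Here $\pi$ ranges over probability vectors on the notes, $\pi(S)=\sum_{t\in S}\pi_t$, and $0/0=0$. Let $\pi^*$ be a minimizer. Set $\Phi=0$ when $\rho\in\{0,1\}$.

The term $A$ measures the work of screening out clients whose milestone is easy to find. The term $H$ measures the difficulty of those who remain. Always $\Phi\ge\rho q$. If $q\le1/2$, then $m=0$ and $\Phi=\rho\min_\pi E[Y/\pi(S)]$.

**Theorem 1 (Optimal cost of a milestone).** Let $T\ge1$, $\Delta\in(0,1]$, and let $P$ be any law with $0<\rho<1$.

(i) Consider benchmark annotators. Suppose a procedure's output $G$ satisfies $E_SG\ge E_\emptyset G+1$ for every nonempty $S$ in the support of $P$. Then
$$EN\cdot\operatorname{Var}G\ \ge\ \frac{1}{1+Cq^{1/3}}\,\frac{\Phi(P)}{\iota}.$$

(ii) Algorithm 1 below satisfies $E_S\hat Y=Y$ for every $S\subseteq[T]$ and all accuracies allowed by Assumption 2. There is a known number $c$ such that, whenever $S\sim P$,
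$$EN\le c,\qquad c\cdot\operatorname{Var}\hat Y\ \le\ (1+Cq^{1/3})\,\frac{\Phi(P)}{\iota}.$$

Thus $\kappa(P)$ is always within a universal factor of $\Phi(P)/\iota$, and their ratio tends to one as $q\to0$.

**The procedure.** The idea is simplest without errors. Draw a note from $\pi$, and output zero if it lies outside $S$. Otherwise keep drawing until a note of $S$ appears again, and output the number of further draws. For nonempty $S$ the mean is $\pi(S)\cdot\pi(S)^{-1}=1$. The expected number of readings is at most two, however long the file.

To handle errors and common milestones we use three components.

*Probe.* Read one note repeatedly and tally yes answers minus no answers. The probe dies when the tally reaches $-1$. Put $a=\lceil1/\Delta\rceil$. The probe's *depth* $D\in\{0,1,\dots,\infty\}$ is the supremum of the integers $L$ for which the tally reaches $La$ before dying. A probe is run only as far as needed to decide whether $D\ge L$ for a given finite $L$. It may be resumed later.

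*Lottery$(\pi,k,\nu)$.* Use independent probes on notes drawn from $\pi$. One initial probe has depth $D_0$. There are also $k$ sequences of probes, with depths $D^h_1,D^h_2,\dots$ for $h\le k$. With $L(i,l)=l+\lceil4\log(1+\Delta i)\rceil$, define
$$\Xi_l=\frac1k\sum_{h=1}^k\sum_{i\ge1}\mathbf 1\{D^h_j<L(j,l)\text{ for all }1\le j<i,\ \text{ and }D_0\ge L(i,l)\}.\tag{1}$$
The indicators are nonincreasing in $i$, so each inner sum is evaluated only up to its first zero. Draw an independent $J$ with $\Pr(J\ge j)=\mathrm e^{-j/2}$ and output
$$\Xi=\Xi_\nu+\sum_{j=1}^J\mathrm e^{j/2}(\Xi_{\nu+j}-\Xi_{\nu+j-1}).\tag{2}$$

*Screen.* For $j=1,\dots,m$, run $a$ fresh probes on note $u_j$. The screen fails as soon as one of them has depth at least $j+1$. Otherwise it passes.

We also need a correction for screens that fail wrongly. Let $\varphi(x)=1/x$ for $x\ge1/2$ and $\varphi(x)=4-4x$ otherwise. Draw $j\ge1$ with probability $\omega_j\propto2^{-5j/4}$ and run $2^j$ fresh screens. Let $\hat\beta$, $\hat\beta'$, $\hat\beta''$ be the pass rates overall and in the two halves, and let $\hat\beta_1$ be the first pass indicator. Set
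$$U=\varphi(\hat\beta_1)+\omega_j^{-1}\big[\varphi(\hat\beta)-\tfrac12\varphi(\hat\beta')-\tfrac12\varphi(\hat\beta'')\big].\tag{3}$$

**Algorithm 1.** Let $\pi^0$ be uniform on the notes.

- If $q\le1/2$, output one lottery with $\pi=(1-\sqrt q)\pi^*+\sqrt q\,\pi^0$, $k=\lceil q^{-1/2}\rceil$ and $\nu=\lceil\log(1/q)\rceil$.
- If $q>1/2$, run a screen, and output $1$ if it fails. Otherwise put $\eta=H/(\rho\Delta)$ and run a Poisson$(\eta)$ number of lotteries with $\pi=(\pi^*+\pi^0)/2$ and $k=\nu=1$. Let $\bar\Xi$ be their sum divided by $\eta$. Output $1-U(1-\bar\Xi)$.

**Allocating the budget.** To spend a budget $b$ on a client, run a Poisson$(b/c)$ number of independent copies $\hat Y_h$ of Algorithm 1. Report
$$\hat Y^{(b)}=q+\frac cb\sum_h(\hat Y_h-q).$$
This is unbiased for every $S$ and uses at most $b$ expected readings. The compound Poisson variance formula gives
$$E(\hat Y^{(b)}-Y)^2=\frac cb\operatorname{Var}\hat Y\le(1+Cq^{1/3})\frac{\Phi(P)}{\iota b}.\tag{4}$$
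If the true law is at most $\Gamma P$ pointwise, the cost and error bounds grow by at most the factor $\Gamma$. Unbiasedness holds under any true law.

By Cauchy–Schwarz, $E[\alpha^2\Phi(P_W)/b(W)]$ is minimized under the budget by
$$b^*(W)=\frac B\Lambda\,\frac{\sqrt{\Phi(P_W)}}{e_Z(X)},\qquad \Lambda=E\left[\frac{\sqrt{\Phi(P_W)}}{e_Z(X)}\right].\tag{5}$$
This is the allocation of Nwankwo et al., with $\Phi$ in place of the conditional variance.

**Feasible two-batch design.** Fix a small $\varepsilon\in(0,1/2)$.

- *Batch 1.* For $\lfloor\sqrt n\rfloor$ clients, label every note by a majority of $\lceil4\Delta^{-2}\log n\rceil$ readings. Estimate $P_W$ and $e_z$ by universally consistent nearest-neighbor regression (Stone 1977), clipping propensities to the overlap range. Obtain $\tilde P_W$ by mixing the estimated law with the uniform law on subsets, giving the latter weight $\varepsilon$. Compute the plug-in average $\tilde\Lambda$ on another $\lfloor\sqrt n\rfloor$ clients, without reading them.
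- *Batch 2.* For each remaining client, compute $\hat Y^{(b)}$ from $\tilde P_W$. Take $b$ from the plug-in version of (5), with budget $B/(1+4\varepsilon)$.

Let $\hat\tau$ be the cross-fitted augmented inverse-propensity weighted estimator on Batch 2, with $\hat Y^{(b)}$ as the outcome.

## 5. Analysis

Let $\bar q=\operatorname{ess\,sup}E[Y\mid W]$. For a bounded mean-zero function $s(W,S)$, let $\mathbb P_\theta$ have density $1+\theta s$ with respect to the true law.

**Theorem 2 (Lower bound for all designs).** Suppose Assumption 1 holds and the annotators are benchmark annotators. Consider any sequence of designs using at most $nB(1+o(1))$ expected readings, uniformly over $|\theta|\le R/\sqrt n$, for each $s$ and $R$. Every sequence of estimators satisfies
$$\sup_{s,R}\ \liminf_{n\to\infty}\ \sup_{|\theta|\le R/\sqrt n}nE_\theta\big(\hat\tau-\tau(\mathbb P_\theta)\big)^2\ \ge\ \max\left\{V_{\rm full},\ \frac1{1+C\bar q^{1/3}}\frac{\Lambda^2}{\iota B}\right\}.$$

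**Assumption 3 (Product error rates).** The cross-fitted estimates $\hat\mu_z$ and $1/\hat e_z$ are bounded. Both $\hat\mu_z$ and $\hat e_z$ are $L^2$-consistent, and $\|\hat\mu_z-\mu_z\|_2\|\hat e_z-e_z\|_2=o_p(n^{-1/2})$.

**Theorem 3 (Attainment and asymptotic normality).** Suppose Assumptions 1–3 hold and $\Lambda>0$. Fix any sufficiently small $\varepsilon$, where the threshold depends on the law. The two-batch design uses at most $nB$ expected readings for large $n$, and
$$\sqrt{n/V_n}\,(\hat\tau-\tau)\Rightarrow\mathcal N(0,1),\qquad V_n\le V_{\rm full}+(1+C\bar q^{1/3})\frac{\Lambda^2}{\iota B}+o_p(1).$$
The sample variance of the estimated scores equals $V_n+o_p(1)$.

The optimal asymptotic variance is therefore
$$V_{\rm full}+\frac{\Lambda^2}{\iota B}$$
up to a universal constant. The ratio of the two bounds tends to one when $\bar q\to0$ and the annotation term dominates.

### Insights and improvements

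**1) How much does reading whole files lose?** Take infallible annotators and $q\le1/2$. Suppose that a milestone, when reached, appears in a uniformly random set of $j$ notes. Jensen's inequality gives $\Phi=T\rho q/j$, against $T\rho q$ for whole files. The gain is of order $j$, even though no note looks more promising than another.

Informative note scores give a second kind of gain. Suppose notes are independent with probabilities $p_t$ and $\sum_tp_t\le1/2$. Then $Y/\pi(S)\le\sum_{t\in S}1/\pi_t$ and $P(\{t\})\ge p_t/2$. Hence $\Phi$ is of order $(\sum_t\sqrt{p_t})^2$.

**2) What does annotator error cost?** Accuracy enters only through $\iota$, so there is no $\log T$ penalty for ruling out false positives. At accuracy $\gamma$, the rare-milestone multiplier is $1/\iota=\gamma/(2\gamma-1)^2$. This is $1.41$ at 90% accuracy and $2.22$ at 80%.

**3) Keep reading after the outcome is known.** With infallible annotators, the first yes settles $Y$. Further readings still reveal how easily the milestone could have been missed, which determines the weight the client should receive. No optimal design can do without this information in general.

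**Proposition 1.** Let $\Delta=1$. For every $T\ge2$ there is a law $P$ under which every unbiased procedure that stops no later than its first yes satisfies
$$EN\cdot\operatorname{Var}\hat Y\ge C^{-1}(\log T)\,\kappa(P).$$

### 5.1 Extension to graded progress

Suppose notes have grades in $v_0<\dots<v_K$, and a reading asks whether note $t$ reaches grade $v_k$. Let $S_k$ be the set of notes that do, and let $\Phi_k$ be the index of its law. With $d_k=v_k-v_{k-1}$, the maximum grade is $v_0+\sum_kd_k\mathbf 1\{S_k\ne\emptyset\}$. Define $\kappa^{\max}$ as before for this outcome, and put $\Psi=(\sum_kd_k\sqrt{\Phi_k})^2$.

**Proposition 2.**

(a) For every joint law of the grades, $\kappa^{\max}\le C\Psi/\iota$.

(b) If grades are independent across notes, $\kappa^{\max}\ge\Psi/(CK^2\iota)$.

(c) For dependent notes whose law is given by a polynomial-time sampler, approximating $\kappa^{\max}$ within any constant factor is NP-hard. This holds already with three grades and $\Delta=1$.

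The method therefore applies to maximum progress under any dependence. On a fixed scale, its cost–variance product has optimal order when notes are independent given $W$.

## 6. Conclusion, limitations, and future work

For milestone outcomes, one index determines how precisely a causal effect can be estimated from a budget of fallible note readings. Screening and randomized follow-up attain this precision.

The constants are not optimized outside the rare-milestone limit, and we report no experiments. Theorem 1 is non-asymptotic, but Theorems 2 and 3 hold the law fixed as $n$ grows. With small cohorts, a working model would have to replace the nonparametric pilot. This affects efficiency but introduces no annotation bias. Assumption 2 excludes notes on which the annotator pool splits evenly. Finding the exact constant for common milestones remains open.

## References

Arora S, Babai L, Stern J, Sweedyk Z (1997) The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. System Sci.* 54:317–331.

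Ben-David S, Blais E (2020) A new minimax theorem for randomized algorithms. *FOCS*.

Birnbaum ZW, Sirken MG (1965) Design of sample surveys to estimate the prevalence of rare diseases. *Vital and Health Statistics* 2(11).

Blanchet JH, Glynn PW (2015) Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*.

Chae W, Nwankwo E, Qin H, Zhou A (2026) Optimal expert annotation for evaluating sequential decision policies from text records. arXiv:2609.26707.

Chandrasekaran K, Karp R (2014) Finding a most biased coin with fewest flips. *COLT*.

Chernozhukov V, et al. (2018) Double/debiased machine learning for treatment and structural parameters. *Econometrics J.* 21:C1–C68.

Chew R, Williams MR (2026) Design-based supervised learning with noisy human labels. arXiv:2607.15455.

Egami N, Hinck M, Stewart B, Wei H (2023) Using imperfect surrogates for downstream inference. *NeurIPS*.

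Elfving G (1952) Optimum allocation in linear regression theory. *Ann. Math. Statist.* 23:255–262.

Feige U, Lovász L, Tetali P (2004) Approximating min sum set cover. *Algorithmica* 40:219–234.

Feige U, Raghavan P, Peleg D, Upfal E (1994) Computing with noisy information. *SIAM J. Comput.* 23:1001–1018.

Gill RD, Levit BY (1995) Applications of the van Trees inequality. *Bernoulli* 1:59–79.

Hahn J (1998) On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66:315–331.

Karp RM, Luby M, Madras N (1989) Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms* 10:429–448.

Kechris AS (1995) *Classical Descriptive Set Theory*. Springer.

Lee JCH, Valiant P (2021) Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*. arXiv:1904.09228.

MacKenzie DI, Royle JA (2005) Designing occupancy studies. *J. Appl. Ecol.* 42:1105–1114.

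Nwankwo E, Goldkind L, Zhou A (2025) Optimal causal annotations: An application to casenotes in social services. arXiv:2502.10605.

Rhee CH, Glynn PW (2015) Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63:1026–1043.

Specht HM, et al. (2017) Occupancy surveys with conditional replicates. *Methods Ecol. Evol.* 8:1725–1734.

Stone CJ (1977) Consistent nonparametric regression. *Ann. Statist.* 5:595–620.

*The value of adaptive follow-up in learning from selectively verified labels.* Preprint, arXiv:2612.45685.

Yue L, Vance EA (2026) "You" is not toxic: How LLM labelers rewrite the web's conversation laws. arXiv:2610.23446.

Zrnic T, Candès EJ (2024) Active statistical inference. *ICML*.

## Appendix. Proofs

### A. Lower bound for one client

Annotators in this section are benchmark annotators. Let $f_S$ be the density of the transcript, including the seed, given $S$. Let $x_t$ be the expected number of readings of note $t$ when $S=\emptyset$. Write $x(S)=\sum_{t\in S}x_t$ and $|x|=\sum_tx_t$.

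**Lemma 1.** For every nonempty $S$ under which the procedure terminates almost surely, and every $M\ge1$,
$$\int(\sqrt{f_S}-\sqrt{f_\emptyset})^2\le8\iota\,x(S),\tag{6}$$
$$\int\frac{(f_S-f_\emptyset)^2}{f_S+Mf_\emptyset}\le(1+CM^{-1/3})\,\iota\,x(S).\tag{7}$$

*Proof.* Put $\lambda=(1+\Delta)/(1-\Delta)$. For $\Delta\le1/2$, the left side of (6) is at most the Kullback–Leibler divergence, which is $x(S)\Delta\log\lambda\le3\Delta^2x(S)$. For $\Delta>1/2$, the two transcripts can be coupled until a note of $S$ is read. The left side is then at most $2x(S)\le8\Delta^2x(S)$. Since $\Delta^2\le\iota$, (6) follows.

If $\Delta=1$, the two laws agree on transcripts that avoid $S$ and are mutually singular elsewhere. The left side of (7) is then at most $(1+1/M)x(S)$.

Let $\Delta<1$. The likelihood ratio is $\ell=f_S/f_\emptyset=\lambda^\xi$, where $\xi$ counts yes answers minus no answers on notes of $S$. We have $E_\emptyset\ell=1$, and Wald's identity gives $E_\emptyset\xi=-\Delta x(S)$. Consider
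$$F(\xi)=\lambda^\xi-1-g\xi .$$
Since $g=1-1/\lambda$, this convex function vanishes at $-1$ and at $0$. It is therefore nonnegative on the integers. Also $E_\emptyset F(\xi)=\iota x(S)$.

The left side of (7) is $E_\emptyset[(\ell-1)^2/(\ell+M)]$. Split it at $\ell_0=2\sqrt M$.

- On $\{\ell\le\ell_0\}$ the integrand is at most $(4\ell_0/M)(\sqrt\ell-1)^2$. By (6), this part contributes at most $64\iota x(S)/\sqrt M$.
- On $\{\ell>\ell_0\}$ the integrand is at most $\ell$. Here $\xi>0$ and $g\le\log\lambda$, so
$$F(\xi)\ge\ell-1-\log\ell\ge\ell\Big(1-\frac{1+\log\ell_0}{\ell_0}\Big).$$
As $\ell_0\ge2$, this part contributes at most $(1+CM^{-1/3})\iota x(S)$. ∎

**Proof of Theorem 1(i).** Write $V=\operatorname{Var}G$ and $v(S)=E_S(G-EG)^2$.

*Step 1: the term $H$.* Take $M=\rho/r_m\ge1$. For nonempty $S$ in the support, Cauchy–Schwarz and (7) give
$$1\le\Big(\int(G-EG)(f_S-f_\emptyset)\Big)^2\le\big(v(S)+Mv(\emptyset)\big)(1+CM^{-1/3})\,\iota x(S).$$
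Multiply by $P(S)w_m(S)/x(S)$ and sum. Because $w_m\le1$ and $Mr_m=\rho$,
$$\frac H{|x|}\le E\Big[\frac{w_m(S)Y}{x(S)}\Big]\le(1+CM^{-1/3})\,\iota V .$$
Since $\rho|x|\le EN$,
$$\rho H\le(1+CM^{-1/3})\,\iota V\,EN.\tag{8}$$
If $q\le1/2$, then $\Phi=\rho H$ and $M\ge1/(2q)$, which proves the claim. For $q>1/2$, it remains to show $\rho A\le C\iota V\,EN$.

*Step 2: a test.* The separation of the conditional means gives $V\ge\rho q\ge\rho/2$. Average $\lceil64V/\rho\rceil$ independent runs on the same client. Declare a milestone if the average exceeds $E_\emptyset G+1/2$. By Chebyshev's inequality, this test errs with probability at most $\rho/16$. Its cost $N'$ satisfies
$$EN'\le66\,V\,EN/\rho.\tag{9}$$

Fix an integer $h\ge0$. Consider the event that the test declares a milestone within $h$ readings. Given $S=\emptyset$, its probability is at most $1/16$. By Markov's inequality, its probability is at least $1/2$ for all nonempty $S$ outside a family of mass at most $\rho/4+4\Pr(N'>h)$.

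Let $x^{(h)}$ be the vector $x$ for the test truncated after $h$ readings, so that $|x^{(h)}|\le h$. For nonempty $S$ outside the exceptional family, (6) gives
$$8\iota\,x^{(h)}(S)\ge(2^{-1/2}-1/4)^2\ge1/5 .$$

*Step 3: comparison with the greedy sequence.* For $j<m$, Step 2 and the choice of $u_{j+1}$ give
$$r_j-\rho/4-4\Pr(N'>h)\le40\iota\,E[w_j(S)x^{(h)}(S)]\le80\iota h\,(r_j-r_{j+1}).$$
Let $h(r)$ be the least $h$ with $\Pr(N'>h)\le r/16$. Since $r_j>\rho$, taking $h=h(r_j)$ yields $r_j\le160\iota\,h(r_j)(r_j-r_{j+1})$. The function $h(r)$ is nonincreasing, so
$$A\le160\iota\int_0^1h(r)\,dr\le2560\,\iota\,EN'.$$
Now apply (9) and add (8). ∎

### B. Upper bound for one client

The bounds in Lemmas 2 and 3 are conditional on $S$ and the accuracies.

**Lemma 2 (Probes).** Consider a probe on note $t$ and an integer $L\ge1$.

(a) If $t\notin S$, it dies after at most $1/\Delta$ expected readings.

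(b) In all cases, $\Pr(L\le D<\infty)\le\Delta\mathrm e^{2-2L}$.

(c) If $t\in S$, then $\Pr(D=\infty)\ge g$. Deciding whether $D\ge L$ takes at most $6L/\Delta$ expected readings.

*Proof.* Put $\delta=2\gamma_t-1\ge\Delta$. The case $\delta=1$ is immediate. Otherwise put $\lambda_t=(1+\delta)/(1-\delta)\ge\mathrm e^{2\Delta}$.

For $t\notin S$ the tally has drift $-\delta$, which gives (a). By the gambler's ruin formula, it reaches $La$ with probability $1/\sum_{i=0}^{La}\lambda_t^i$. Each of the last $a$ terms is at least $\mathrm e^{2(L-1)}$, which gives (b).

For $t\in S$, finite depth almost surely means death. Each dying path has $1/\lambda_t$ times the probability it has under negative drift, so (b) holds again. The survival probability is $2\delta/(1+\delta)\ge g$. The probability of reaching $La$ is thus at most $2\delta+\Delta\le3\delta$. By Wald's identity, the expected time to reach $-1$ or $La$ is at most $3La\le6L/\Delta$. ∎

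**Lemma 3 (Lottery).** If every $\pi_t>0$ and $k,\nu\ge1$, then $E_S\Xi=Y$ and
$$E_S\Xi^2\le\frac{1+1/k+C\mathrm e^{-\nu}}{g\,\pi(S)}\quad(S\ne\emptyset),\qquad E_\emptyset\Xi^2\le\frac{C\mathrm e^{-2\nu}}g,$$
$$E_SN\le\Delta^{-1}\big[1+Ck(\nu Y+\mathrm e^{-2\nu})\big],\qquad E_S\Xi^4\le C(\Delta\min_t\pi_t)^{-3}.$$

*Proof.* Let $p=\Pr(D_0=\infty)$. Then $p=0$ for empty $S$, and $p\ge g\pi(S)\ge\Delta\pi(S)$ otherwise.

*Step 1: an ideal estimator.* For nonempty $S$, let $Q_h$ be the first index with infinite depth in sequence $h$. These indices are independent geometric variables with mean $1/p$. Put
$$\Xi_\infty=\mathbf 1\{D_0=\infty\}\,k^{-1}\sum_hQ_h ,$$
and set $\Xi_\infty=0$ for empty $S$. Then $E_S\Xi_\infty=Y$. For nonempty $S$, we have $E_S\Xi_\infty^2\le(1+1/k)/p$ and $E_S\Xi_\infty^4\le Cp^{-3}$.

*Step 2: approximation.* We claim that for $d\in\{2,4\}$,
$$E_S|\Xi_l-\Xi_\infty|^d\le C\mathrm e^{-2l}(\Delta\pi(S))^{1-d},\tag{10}$$
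with $\pi(S)$ replaced by $1$ for empty $S$. By Minkowski's inequality it suffices to treat $k=1$.

On $\{D_0<\infty\}$, the event $\Xi_l\ge i$ requires $L(i,l)\le D_0<\infty$. By Lemma 2(b), this case contributes at most
$$C\mathrm e^{-2l}\sum_{i\ge1}i^{d-1}\Delta(1+\Delta i)^{-8}\le C\mathrm e^{-2l}\Delta^{1-d}.$$

On $\{D_0=\infty\}$, $\Xi_l$ is the first $i$ with $D^1_i\ge L(i,l)$. It equals $Q_1$ unless that probe has finite depth. By Lemma 2(b) and a union bound, this exception has probability at most $C\mathrm e^{-2l}$. Given the exception, the later probes are independent, so $Q_1-\Xi_l$ is geometric with mean $1/p$. This case contributes at most $p\cdot C\mathrm e^{-2l}p^{-d}$, which proves (10).

*Step 3: debiasing.* Write (2) as an infinite series with factors $\mathbf 1\{J\ge j\}$. By (10), its $j$th term has $L^d$ norm at most
$$C\exp\Big(\frac j2-\frac j{2d}-\frac{2(\nu+j)}d\Big)(\Delta\pi(S))^{1/d-1}.$$
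These norms are summable for $d=2$ and $d=4$. Expectations therefore telescope, giving $E_S\Xi=E_S\Xi_\infty=Y$. Moreover,
$$\|\Xi-\Xi_\infty\|_d\le C\mathrm e^{-2\nu/d}(\Delta\pi(S))^{1/d-1}.$$
Step 1 and $g\le2\Delta$ now give the moment bounds.

*Step 4: cost.* Fix one sequence and one level $l$. Let $I_i$ be the $i$th indicator in (1), evaluated by checking the follow-up probes before the initial probe. For nonempty $S$, Jensen's inequality gives
$$\pi(S)\,E_SL(Q_1,l)\le\pi(S)\big[l+1+4\log(1+1/\pi(S))\big]\le6l.\tag{11}$$

Follow-up probe $i$ is used only if $I_i=1$, an event independent of that probe. By Lemma 2, its expected cost is at most $\Delta^{-1}(1+6\pi(S)L(i,l))$. Also
$$\Pr(I_i=1)\le p(1-p)^{i-1}+\Delta\mathrm e^{2-2L(i,l)}.$$
Summing over $i$ and using (11), the follow-up probes cost at most $C(lY+\mathrm e^{-2l})/\Delta$.

If the initial probe is on a note of $S$, it is never run beyond depth $L(Q_1,l)$. Since $Q_1$ is independent of that probe, Lemma 2(c) and (11) bound this contribution by $ClY/\Delta$.

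Sum these costs over the $k$ sequences and the levels $l=\nu+j$, with weights $\Pr(J\ge j)$. Finally, an initial probe outside $S$ costs at most $1/\Delta$ in total, across all sequences and levels. ∎

**Proof of Theorem 1(ii).** Suppose $q\le1/2$. Lemma 3 gives unbiasedness and
$$EN\le\Delta^{-1}[1+Ck(\nu q+q^2)]\le(1+Cq^{1/3})/\Delta=:c .$$
Since $\pi\ge(1-\sqrt q)\pi^*$ and $H\ge q$, it also gives $E\hat Y^2\le(1+C\sqrt q)H/g$. Multiply the two bounds and use $H=\Phi/\rho\le(1+2q)\Phi$.

Now suppose $q>1/2$. Then $\rho/2<r_m\le\rho$, so $H\ge\rho/2$.

*The screen.* If $u_j\in S$, stage $j$ is passed with probability at most $(1-g)^a\le1/2$. Hence stage $j$ is reached with probability at most $w_{j-1}(S)$, and the overall pass probability $\beta$ is at most $w_m(S)$. For empty $S$, Lemma 2(b) gives
$$1-\beta\le\sum_{j\ge1}a\Delta\,\mathrm e^{-2j}\le\frac2{\mathrm e^2-1}<\frac12 .$$

Stage $j$ has expected cost at most $2/\Delta^2$ if $u_j\notin S$, and at most $24j/\Delta^2$ otherwise. We have $Ew_{j-1}\le2r_{j-1}$ and $E[w_{j-1}\mathbf 1\{u_j\in S\}]=2(r_{j-1}-r_j)$. Summation by parts bounds the expected cost of a screen by
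$$C\Delta^{-2}\sum_{j=1}^m\big[r_{j-1}+j(r_{j-1}-r_j)\big]\le CA/\Delta^2 .$$

*The correction.* Since $\varphi'$ is Lipschitz, the bracket in (3) has absolute value at most $C(\hat\beta'-\hat\beta'')^2$. Given $j$, its fourth moment is at most $C2^{-4j}$. Thus
$$E_SU^4\le C+C\sum_j2^{-4j}\omega_j^{-3}\le C .$$
The expected brackets telescope, so $E_SU=\varphi(\beta)$. The expected number of screens used is $\sum_j2^j\omega_j\le C$.

*The output.* By conditional independence,
$$E_S(1-\hat Y)=\beta\varphi(\beta)(1-Y)=1-Y,$$
because $\beta\ge1/2$ when $Y=0$. Next, $E_S(1-\bar\Xi)^2=1-Y+E_S\Xi^2/\eta$. Lemma 3 therefore gives
$$\operatorname{Var}\hat Y\le E(1-\hat Y)^2\le C\Big(\rho+\frac{\rho+H}{\eta\Delta}\Big)\le C\rho .$$
The lotteries are started with probability at most $Ew_m\le2\rho$. Hence
$$EN\le CA/\Delta^2+C\rho\eta/\Delta\le C(A+H)/\Delta^2=:c .$$
Multiplying the last two displays completes the proof. ∎

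### C. Estimation analysis

**Lemma 4 (A least favorable score).** Let $0<\rho<1$ and $0<y<\sqrt{\kappa(P)}$. There is a function $s(S)$ with $Es=0$ and $E[sY]\ge y$ such that, with benchmark annotators, every procedure satisfies
$$E\big[E(s\mid\text{transcript})^2\big]\le EN.\tag{12}$$

*Proof.* Work in the finite-dimensional space of mean-zero functions in $L^2(P)$. Let $\mathcal K$ consist of the functions $S\mapsto E_SG$ produced by procedures with $EG=0$ and $EN\cdot EG^2\le1$.

Running a procedure with probability $\theta$, and dividing its output by $\theta$, preserves both $E_SG$ and this product. Two procedures can thus be brought to equal cost and then mixed. So $\mathcal K$ is convex.

By the definition of $\kappa$, the point $(Y-q)/y$ lies outside $\mathcal K$. Separation gives $s\ne0$ with
$$\sigma:=\sup_{f\in\mathcal K}E[sf]\le E[sY]/y .$$
Taking $G$ proportional to $E(s\mid\text{transcript})$ shows that the left side of (12) is at most $\sigma^2EN$. Reading every note many times shows that $\sigma>0$. Divide $s$ by $\sigma$. ∎

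**Proof of Theorem 2.** We use the van Trees inequality (Gill and Levit 1995). For a smooth prior vanishing at its endpoints, it states that the Bayes risk is at least $(E\tau'(\theta))^2/(EI_n(\theta)+I_{\rm prior})$. Here $I_n$ is the Fisher information of the experiment. On $[-R/\sqrt n,R/\sqrt n]$ we may take $I_{\rm prior}\le Cn/R^2$.

First take $s=\psi$. The transcript is a randomization of the full data, so $I_n\le nV_{\rm full}(1+o(1))$. Also $\tau'(\theta)\to V_{\rm full}$. Letting $R\to\infty$ gives the bound $V_{\rm full}$.

For the other bound, Theorem 1(i) and Lemma 4 provide scores $s_W$ satisfying (12) and
$$E[s_WY\mid W]\ge\big\{\Phi(P_W)/[(1+C\bar q^{1/3})\iota]\big\}^{1/2}.$$
Take $s_W=0$ when $\Phi(P_W)=0$.

These scores can be chosen measurably. By conditioning on the seed and by martingale convergence, (12) need only be checked for the countably many deterministic procedures of bounded length. The admissible pairs $(P,s)$ therefore form a Borel set with nonempty sections. Such a set has a universally measurable selection (Kechris 1995, Theorem 18.1).

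Fix $\Gamma$ and put $s=\operatorname{sign}(\alpha)\,s_W\,\mathbf 1\{\|s_W\|_\infty\le\Gamma\}$. The law of $W$ does not change with $\theta$, so
$$\tau'(\theta)=E\big[|\alpha|\,s_WY\,\mathbf 1\{\|s_W\|_\infty\le\Gamma\}\big].$$

Let $\bar s_i$ be the posterior mean of client $i$'s score at $\theta=0$. It depends only on $W_i$ and the readings of that client. The likelihood ratio of the whole experiment is $\prod_i(1+\theta\bar s_i)$, and its score is $\sum_i\bar s_i/(1+\theta\bar s_i)$.

Under $\mathbb P_\theta$, the $i$th summand is the posterior mean of $s_i/(1+\theta s_i)$. As readings accumulate, it is a bounded martingale starting at zero. Each reading moves only one of these martingales, so they are orthogonal.

Now condition on all the $W$'s, the seed, and the potential answer sequences of all other clients. The design then acts on client $i$ as a procedure, with cost $N_i$. Change that client's law to $\theta=0$, apply (12), and change it back. This gives
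$$I_n(\theta)=\sum_iE_\theta\frac{\bar s_i^2}{(1+\theta\bar s_i)^2}\le\frac{\sum_iE_\theta N_i}{(1-|\theta|\Gamma)^2}\le nB(1+o(1)).$$
Apply van Trees, and let $R$ and then $\Gamma$ tend to infinity. ∎

**Proof of Theorem 3.**

*Step 1: stability of the index.* Apply Theorem 1(i) with $\Delta=1$ to the procedure that reads every note. This gives $\Phi(P)\le CT\rho q$. We also have
$$\limsup_{P'\to P}\Phi(P')\le(1+Cq^{1/3})\Phi(P).\tag{13}$$
For $\rho\in\{0,1\}$ this follows from the bound just given. Otherwise, apply Theorem 1(i) at $P'$ to Algorithm 1 built for $P$. That algorithm is unbiased with finite moments at every $S$, so its cost and variance are continuous in $P'$. Theorem 1(ii) then gives (13).

*Step 2: normality.* Every entry of $\tilde P_W$ is at least $\varepsilon2^{-T}$. All tuning parameters, sampling probabilities and Poisson intensities are therefore bounded above and away from zero. By Appendix B, the conditional cost and fourth moment of $\hat Y^{(b)}$ are bounded uniformly in $n$, the client and the pilot.

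Given the pilot, Batch 2 is i.i.d. and $E[\hat Y^{(b)}\mid W,S]=Y$. In the cross-fitting expansion (Chernozhukov et al. 2018), the centered remainders are $o_p(n^{-1/2})$ by consistency and Chebyshev's inequality. The bias is bounded by a multiple of the product in Assumption 3. Hence $\hat\tau-\tau$ is the Batch 2 average of $\psi+\alpha(\hat Y^{(b)}-Y)$, up to $o_p(n^{-1/2})$. This summand has conditional variance
$$V_n=V_{\rm full}+E[\alpha^2(\hat Y^{(b)}-Y)^2\mid\text{pilot}].$$
Since $\Lambda>0$ implies $V_{\rm full}>0$, Lyapunov's theorem gives normality. The fourth-moment bound gives consistency of the variance estimate.

*Step 3: cost and variance.* The pilot uses $o(n)$ readings. By Hoeffding's inequality, all its labels are correct with probability tending to one. By consistency, with probability tending to one a new client satisfies
$$P_W\le(1+3\varepsilon)\tilde P_W,\qquad\|\tilde P_W-P_W\|_1<3\varepsilon .$$
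By Step 2, the exceptional clients contribute $o(1)$ to expected cost and squared error. The expected cost per client is thus at most $B(1+3\varepsilon)/(1+4\varepsilon)+o(1)$. By (4),
$$V_n-V_{\rm full}\le(1+4\varepsilon)^2\big(1+C(\bar q+3\varepsilon)^{1/3}\big)\frac{\tilde\Lambda^2}{\iota B}+o_p(1).$$
Moreover,
$$\tilde\Lambda\le E\Big[|\alpha|\sup_{\|P'-P_W\|_1<3\varepsilon}\sqrt{\Phi(P')}\Big]+o_p(1).$$
By (13) and dominated convergence, the limit of this expectation as $\varepsilon\downarrow0$ is at most $(1+C\bar q^{1/3})\Lambda$. Because $\bar q$ and $\Lambda$ are positive, a small enough $\varepsilon$ gives the stated bound after enlarging $C$. ∎

### D. Proofs of the propositions

**Proof of Proposition 1.** Put $J=\lfloor\log_2T\rfloor$ and $p_j=2^{-j}$. For each $1\le j\le J$, with probability $p_j/2$ include every note in $S$ independently with probability $p_j$. With the remaining probability take $S=\emptyset$. Then $\rho\ge1/2$, and $P$ has full support.

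In component $j$, we have $E[Y/|S|]\le2E[1/(|S|+1)]\le2/((T+1)p_j)$. Uniform $\pi$ therefore gives $H\le J$, so $\kappa(P)\le CJ$.

Given its seed, a procedure that stops at its first yes follows a list of $\ell$ notes, which we may take to be distinct. It outputs $G_i$ if the first yes is at position $i$, and $G_0$ if there is none. Define
$$d_i=\sum_jp_j(1-p_j)^{i-1},\qquad h_i=\tfrac12\sum_jp_j^2(1-p_j)^{i-1}.$$
Here $h_i$ is the probability of a first yes at position $i$. Summing the dyadic series gives $d_i\le C/i$. The single term $j=\max\{1,\lfloor\log_2i\rfloor\}$ gives $h_i\ge1/(Ci^2)$. So $d_i^2/h_i\le C$.

Unbiasedness gives $EG_0=0$. Summing the unbiasedness identities over the components, and applying Cauchy–Schwarz,
$$\frac J2\le\sum_j\big(1-(1-p_j)^T\big)=E\sum_{i\le\ell}d_i(G_i-G_0)\le\Big(C\,E\ell\cdot E\sum_{i\le\ell}h_i(G_i-G_0)^2\Big)^{1/2}.$$
Finally, $EN\ge\rho E\ell$ and $\operatorname{Var}\hat Y\ge\rho E\sum_{i\le\ell}h_i(G_i-G_0)^2$. Hence $EN\cdot\operatorname{Var}\hat Y\ge J^2/C$. ∎

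**Proof of Proposition 2.**

(a) Thresholds with $\Phi_k=0$ are almost surely constant. Estimate the others independently by (4), splitting a budget $b$ in proportion to $d_k\sqrt{\Phi_k}$. The total squared error is at most $C\Psi/(\iota b)$. The cost–variance product is thus at most $b\operatorname{Var}(\text{maximum grade})+C\Psi/\iota$. Let $b\downarrow0$.

(b) Fix $k$ with $\Phi_k>0$. We simulate any unbiased graded procedure using only questions about $S_k$.

For each note, let the seed contain independent grades $y_t^-$ and $y_t^+$. Draw them from the note's law conditioned on being below $v_k$ and at least $v_k$, respectively. Treat the grade as $y_t^+$ if $t\in S_k$, and as $y_t^-$ otherwise. By independence across notes, this reproduces the joint law.

If $y_t^-$ and $y_t^+$ give the same answer to a question, simulate the noisy answer at no cost. Otherwise the correct answer is $\mathbf 1\{t\in S_k\}$, and one reading supplies the noisy answer.

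The output has conditional mean at least $v_k$ for nonempty $S_k$, and at most $v_{k-1}$ for empty $S_k$. Theorem 1(i) gives $\kappa^{\max}\ge d_k^2\Phi_k/(C\iota)$. Maximize over $k$.

(c) Let $a_1,\dots,a_M$ be vectors over $\mathbb F_2$, and let $a_0\ne0$ lie in their span. Let $d$ be the least number of them that sum to $a_0$. Approximating $d$ within any constant factor is NP-hard; this is the nearest codeword problem (Arora et al. 1997).

Draw a uniform vector $\xi$ and give note $t\le M$ the grade $\langle a_t,\xi\rangle\in\{0,1\}$. Add one note of grade $1$ and $10M$ notes of grade $0$. When $\langle a_0,\xi\rangle=1$, raise a uniformly chosen one of these $10M$ notes to grade $2$. The maximum is $2$ if $\langle a_0,\xi\rangle=1$ and is $1$ otherwise. Reading $d$ suitable notes determines it, so $\kappa^{\max}\le d/4$.

Fewer than $d$ adaptively chosen linear forms are independent of $\langle a_0,\xi\rangle$. That many readings find the grade-$2$ note with probability at most $1/10$. Any rule using fewer than $d$ readings therefore misjudges the maximum with probability at least $2/5$.

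Now take an unbiased procedure, whose variance $V$ is at least $1/4$. Average $\lceil40V\rceil$ runs and round, truncating at ten times the expected cost. The resulting rule errs with probability at most $1/5$. Hence $d\le10\lceil40V\rceil EN\le440\,V\,EN$, and so $d/440\le\kappa^{\max}\le d/4$. ∎
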